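# An Isoperimetric Characterization of Model Size for Robustness Against Multiple Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A defense against several perturbation types can be one jointly trained model or a pipeline of separately trained parts. We ask how large either must be. Existing laws of robustness give lower bounds for one norm, under sufficient conditions such as isoperimetry. We prove a two-sided law for every distribution on $\mathbb R^d$ and every union of $k$ symmetric convex types. For $n$ examples with random binary labels, the description length needed per example is governed by one quantity: the logarithm of the number of sets needed to cover the data, when each set may conflict with only about $1/n$ of the distribution. For fixed $k$ and fixed accuracy slack, our bounds match up to constant factors in size, radius and $n$, and an additive $O(\log^2 n)$ per example. A second version loses only a factor 2 in radius and a factor $O(\log n)$ in size, and also covers test accuracy on subpopulations. Both of its losses are necessary. The upper bound is attained by a classify-then-predict pipeline with one independently trained module per subpopulation. Such modular learners remain nearly optimal when the two classes have different distributions, at a radius loss of 5. Our results are information-theoretic: model classes may depend on the distribution, and the constructions need not be efficient.

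## 1. Introduction

Adversarial training usually protects a classifier against one perturbation type (Madry et al., 2018), and the protection transfers poorly to others. One remedy trains a single model against the union of types (Tramèr & Boneh, 2019; Maini et al., 2020b). Another is the *Classify Then Predict* (CTP) pipeline of Maini et al. (2020a), which trains a specialist for each type and routes inputs with an attack classifier. The hope behind CTP is that separately trained parts can achieve what a single model of practical size does not. Its analysis treats two Gaussian classes on which a single robust model also exists, so it leaves two questions open. How large must a model be to withstand a union of types? Can a model of about that size be assembled from separately trained parts?

The best general answer to the first question is the law of robustness of Bubeck & Sellke (2021). If the data satisfy a Euclidean isoperimetric inequality, then fitting noisy labels smoothly requires many parameters per example. This is a sufficient condition for a large cost. It does not determine the cost for a given distribution, or for a union of types, which is not a norm ball.

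We answer both questions at the level of description length. We introduce the *isolation entropy*, which is defined from a single example and mentions neither labels nor classifiers. Theorem 1 bounds the smallest robust model for random labels above and below by $n$ times this entropy, up to the losses stated in the abstract. In particular, a form of isoperimetry is *necessary* as well as sufficient for robustness to be expensive. The proof turns any jointly trained model into a CTP pipeline of independent modules, one per subpopulation. Theorem 2 gives a similar conversion when the labels are not random.

Finally, we show that the losses in the factor-2 version are unavoidable (Theorem 3). We also show that splitting by perturbation type behaves differently from splitting by subpopulation. On Gaussian data with polynomially many examples, two types can cost $O(\log^2 d)$ per example each and $\Theta(d)$ together (Theorem 4).

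## 2. Classification with Multiple Perturbations

### 2.1. Problem Setting

A *task* is a joint law of $(\theta,x)$. Here $\theta$, in a Polish space, is the training data of one subpopulation, and $x\in\mathbb R^d$ is a test point from that subpopulation. We write $P$ for the law of $x$. In a *memorization task*, $\theta=x$.

Let $n$ be even, and draw $n$ independent copies $(\theta_c,x_c)$. The first $n/2$ have label $y_c=+1$ and the rest have label $-1$. Both classes come from the same task, so the labels are in effect random. We drop this assumption in Section 3.2.

A *learner* is a possibly randomized map from $(\theta_1,\dots,\theta_n)$ to a classifier $f$ in a finite class $\mathcal F$. Its *size* is $\ln|\mathcal F|$. The class may depend on the task, but not on the data. For example, a network with $p$ weights of $q$ bits each has size at most $pq\ln2$, whatever its depth or routing mechanism.

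### 2.2. Perturbation Types

A *type* is a nonempty compact convex set $K=-K\subset\mathbb R^d$. The threat model is $\Delta=K_1\cup\dots\cup K_k$. A learner's *accuracy against* $\Delta$ is

$$\frac1n\sum_{c=1}^n\Pr\big[f(x_c+\delta)=y_c\ \text{ for all }\delta\in\Delta\big].$$

Two points conflict if attacks, possibly of different types, can move them to the same place. The points that conflict with a set $S$ form

$$\Gamma(S)=\bigcup_{i\le j}\,(S+K_i+K_j).$$

We call $S$ *$\alpha$-isolated* if $P(\Gamma(S))\le\alpha$. The **isolation entropy** $\Psi(t,\alpha,\Delta)$ is the least $\ln N$ for which there are $\alpha$-isolated sets $S_1,\dots,S_N$ and an encoder $e$ with

$$\Pr[x\in S_{e(\theta)}]\ge t.$$

It is $\infty$ if no such sets exist.

For memorization, $e^\Psi$ is a covering number, and it measures isoperimetry. Say that $P$ *expands on $W$ at scale $L$* if no $\alpha$-isolated subset of $W$ has mass at least $e^{-L}$. If this holds and $t>P(W^c)$, then $\Psi\ge L+\ln(t-P(W^c))$. Conversely, if $\Psi>L\ge 0$, then $P$ expands at scale $L$ on some $W$ with $P(W)>1-t$. To find $W$, remove isolated sets of mass at least $e^{-L}$ one at a time. At most $e^L$ are removed, so together they have mass less than $t$.

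### 2.3. Isolation entropy determines model size

Throughout, $C$ denotes a universal constant unless stated otherwise.

**Theorem 1 (Characterization of model size).** *Fix any task, any $k$ types, an even $n$, and $t,\alpha,\eta\in(0,1]$.*

*(a) If $\Psi(t,\alpha,\Delta)$ is finite, some learner of size at most $\frac n2\Psi(t,\alpha,\Delta)$ has accuracy at least $\frac{1+t}2-\frac{n\alpha}4$ against $\Delta$.*

*(b) If a learner of size $nb$ has accuracy at least $\frac{1+t}2$ against $2\Delta$, then*

$$\Psi\Big(t-\eta,\ \frac{Ck^2}{\eta^3n},\ \Delta\Big)\le\frac{C(b+1)\ln n}{\eta^3}.$$

*(c) For a memorization task, if a learner of size $nb$ has accuracy at least $\frac{1+t}2$ against $6\Delta$, then*

$$\Psi\Big(t-\eta,\ \frac{Ck^4}{\eta^4n},\ \Delta\Big)\le\frac{Ck^2}{\eta}\Big(b+\ln^2\frac{nk}{\eta}\Big).$$

Let $B$ be the least size that achieves accuracy $\frac{1+t}2$ against $\Delta$ on a memorization task. Parts (a) and (c) give the following, with $C'$ depending only on $k$ and $\eta$:

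$$\frac1{C'}\,\Psi\Big(t-\eta,\frac{C'}n,\frac\Delta6\Big)-C'\ln^2n\ \le\ \frac Bn\ \le\ \frac12\,\Psi\Big(t+\eta,\frac{2\eta}n,\Delta\Big).$$

For example, take standard Gaussian data and an $\ell_2$ ball of radius $r\gg\ln n$. Gaussian isoperimetry gives $\Psi\ge2r^2+\ln t$ for $\alpha\le1/2$. So $B\gtrsim nr^2$, which is the order of the Bubeck–Sellke law.

The proof rests on the fact that one subpopulation among $n$ can rarely influence a fixed yes/no question about the trained model. We let a subpopulation sample models from its own posterior, under each of the two labels. Its own points are robustly classified by more than half of these models. A fixed outside point is almost never close to the robust regions of noticeably more than half. A vote therefore defines an isolated set, which proves (b). For (c), we show that all but one of the expensive posterior samples can be replaced by cheap ones. Part (a) is proved in Section 3.1, and parts (b) and (c) in Appendix A.

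## 3. Modular Pipelines

A learner is *modular*, with module size $s$, if it computes for each $c$ one of at most $e^s$ indices from $\theta_c$ alone, and its output depends only on these indices. Replacing the data of one subpopulation then changes only one module.

### 3.1. A *Classify Then Predict* Model

Take sets and an encoder that attain $\Psi(t,\alpha,\Delta)$. Each positive subpopulation stores $e(\theta_c)$. Let $S$ be the union of the corresponding sets.

**Specialists.** $M_i(z)=+1$ if $z\in S+K_i$, and $M_i(z)=-1$ otherwise.

**Attack classifier.** $C_{adv}(z)$ is the first $i$ with $M_i(z)=+1$, or $1$ if there is none.

**Pipeline.** $f(z)=M_{C_{adv}(z)}(z)$.

*Proof of Theorem 1(a).* There are at most $N^{n/2}$ such pipelines. A positive test point lies in $S$ with probability at least $t$, and it is then classified correctly under every attack. A negative test point $x$ can be misclassified only if $x+\delta\in S+K_i$ for some $i,j$ and some $\delta\in K_j$. This forces $x\in\Gamma(S)$. Since $x\sim P$ is independent of $S$, that has probability at most $n\alpha/2$. ∎

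The attack classifier need not find the true type. Its mistakes are harmless because the shared sets are isolated with respect to every *pair* of types.

### 3.2. Arbitrary Class Distributions

Now let the positive and negative subpopulations come from two different tasks. Independent modules are still nearly optimal.

**Theorem 2 (Modularity).** *Fix any two tasks, any $k$ types and $\eta\in(0,1]$. Suppose a learner of size $nb$ has accuracy $a$ against $5\Delta$ on $n$ subpopulations. Then, for every even $n'\le\eta^3n/(243k^2)$, some modular learner on $n'$ subpopulations has accuracy at least $a-\eta$ against $\Delta$, with module size at most $C(b+1)(\ln n)/\eta^3$.*

The modules are again posterior samples. The pipeline now looks for a subpopulation and a type that together win a pairwise test against every explanation with the opposite label. The proof is in Appendix B.

## 4. Evaluation of the Bounds

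### 4.1. Tightness

**Theorem 3 (Necessity of the losses).** *Let $\lambda\in[1,2)$, $p\in(0,1/16]$, and let $n$ be even. There are a memorization task and an $\ell_\infty$ ball $K$ such that a learner of size at most $n\ln(1/p)+2$ has accuracy at least $0.99$ against $K$, while for all $t,\alpha\in(0,1)$,*

$$\Psi(t,\alpha,K/\lambda)\ge\frac{\ln(1/\alpha)}{3p}+\ln t,\qquad \Psi(t,\alpha,K/2)\ge\frac14\ln\frac1p\,\ln\frac1\alpha+\ln t.$$

Here $b\approx\ln(1/p)$. So Theorem 1(b) fails by an exponential margin if 2 is replaced by any smaller number. At radius loss 2, its factor $\ln n$ is needed. The proof is in Appendix C.

### 4.2. Splitting by Perturbation Type

Write $B_\infty$ for the unit $\ell_\infty$ ball.

**Theorem 4 (Cheap specialists, expensive union).** *Consider memorization tasks.*

*(a) For every $P$, $\epsilon>0$ and $\alpha\in(0,1)$, let $t=P\{x:P(x+6\epsilon B_\infty)\le\alpha\}$. Then*

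$$\Psi(t,\alpha,\epsilon B_\infty)\le\lceil\log_2(1/\alpha)\rceil\,\ln(2d+1).$$

*(b) Let $P$ be standard Gaussian, and let $C\le n\le e^{\sqrt d/C}$. There is an orthogonal matrix $O$ such that the types $K_1=\frac1{10}B_\infty$ and $K_2=OK_1$ have the following properties. Size $O(n\ln n\ln d)$ suffices for accuracy $0.99$ against either type alone. Size $O(nd)$ suffices for accuracy $0.98$ against their union. Size $\Omega(nd)$ is necessary for accuracy $0.51$ against their union.*

By part (a), $\ell_\infty$ robustness costs only $O(\log n\log d)$ per example on *any* distribution that is separated at three times the radius. In part (b), take $n$ polynomial in $d$. A pipeline built on the two small specialists then needs an attack classifier of size $\Omega(nd)$, the same order as a single robust model. The proof is in Appendix D.

### 4.3. Baselines

**Laws of robustness.** Bubeck & Sellke (2021) prove their law for isoperimetric data and show that it is tight for generic data. Later lower bounds treat bounded support (Wu et al., 2023), log-concave covariates (Peter, 2026), discontinuous classifiers (von Berg et al., 2026) and two-layer networks with arbitrary weights (Shmalo, 2026). Egosi et al. (2025) and Kim et al. (2025) study ReLU networks on worst-case separated datasets, for one norm at a time. To our knowledge, no earlier result gives matching bounds for each distribution, even for one norm.

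**Multiple types.** Tramèr & Boneh (2019) construct distributions on which no classifier withstands two types. In Theorem 4(b) such a classifier exists, and the obstacle is only its size.

**Ideas used from elsewhere.** Dividing information among independent subpopulations is a standard direct-sum step, used for learning by Brown et al. (2021). Turning a store of random labels into a membership filter is the idea of Dietzfelbinger & Pagh (2008), and Goswami et al. (2017) study such filters under Hamming perturbations. Panigrahy et al. (2010) relate expansion to the cell-probe complexity of near neighbor search. Our factor 2 resembles the one between detection and classification in Tramèr (2022). The aggregation of pairwise tests follows Goldenshluger et al. (2015). Appendix C uses the coupling method of Marton (1986), and Appendix D uses the median splits of Indyk (2001).

## 5. Conclusion

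Up to the stated losses, the size needed for robustness against a union of convex types is an isoperimetric property of the data, and independently trained modules attain it. Our size counts only what depends on the training data. It does not count the fixed codebook or the cost of evaluating it, and it does not apply to weights of unbounded precision. We do not know whether the radius factors 5 and 6, or the dependence on $k$, are optimal.

## References

Brown, G., Bun, M., Feldman, V., Smith, A., and Talwar, K. When is memorization of irrelevant training data necessary for high-accuracy learning? *STOC*, 2021.

Bubeck, S. and Sellke, M. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.

Dietzfelbinger, M. and Pagh, R. Succinct data structures for retrieval and approximate membership. *ICALP*, 2008.

Egosi, A., Yehudai, G., and Shamir, O. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.

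Goldenshluger, A., Juditsky, A., and Nemirovski, A. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 2015.

Goswami, M., Pagh, R., Silvestri, F., and Sivertsen, J. Distance sensitive Bloom filters without false negatives. *SODA*, 2017.

Indyk, P. On approximate nearest neighbors under $\ell_\infty$ norm. *Journal of Computer and System Sciences*, 2001.

Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

Kim, Y., Moon, C., and Yun, C. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. arXiv:2510.24643, 2025.

Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

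Maini, P., Chen, X., Li, B., and Song, D. Classifying perturbation types for robustness against multiple adversarial perturbations. *ICML Workshop on Uncertainty and Robustness in Deep Learning*, 2020a.

Maini, P., Wong, E., and Kolter, J. Z. Adversarial robustness against the union of multiple perturbation models. *ICML*, 2020b.

Marton, K. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

Panigrahy, R., Talwar, K., and Wieder, U. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

Peter, T. J. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.

Shmalo, Y. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

Tramèr, F. Detecting adversarial examples is (nearly) as hard as classifying them. *ICML*, 2022.

Tramèr, F. and Boneh, D. Adversarial training and robustness for multiple perturbations. *NeurIPS*, 2019.

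von Berg, J., Fono, A., Datres, M., Maskey, S., and Kutyniok, G. The price of robustness: Stable classifiers need overparameterization. arXiv:2603.02806, 2026.

Wu, Y., Huang, H., and Zhang, H. A law of robustness beyond isoperimetry. *ICML*, 2023.

## A. Characterization of model size (Theorem 1)

### A.1. Preliminaries

Classifiers are Borel, and the sets below are universally measurable. When needed we pass to $\sigma$-compact subsets of full measure, so that Minkowski sums are Borel.

A *pair set* is a set $D=K_i+K_j$. There are at most $k^2$ of them, and each is symmetric and convex. Suppose that accuracy is measured against $\lambda\Delta$. Let $A_f^\pm$ be the set of $x$ such that $f\equiv\pm1$ on $x+\lambda\Delta$. Since $f$ cannot take both values at one point,

$$(A_f^+-A_f^-)\cap\lambda D=\emptyset\qquad\text{for every pair set }D. \tag{1}$$

We shuffle the subpopulations within each class before running the learner. This changes neither size nor accuracy. Let $q_+(\cdot|\theta)$ be the law of $f$ given that one positive subpopulation has data $\theta$, and define $q_-$ likewise. Let $q(\cdot|\theta,\theta')$ be the law of $f$ given one positive subpopulation $\theta$ and one negative subpopulation $\theta'$. Let $a_\pm$ be the accuracies on the two classes.

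**Lemma 1.** *For a learner of size $nb$, we have $I(\theta_c;f)\le2b$ for every $c$. For every $E\subset\mathcal F$, both $q_+(E|\theta)$ and $q_-(E|\theta)$ have variance at most $1/(2n)$. So does $q(E|\theta,\theta')$, when either argument is held fixed.*

*Proof.* By independence, $\sum_cI(\theta_c;f)\le I(\theta_1,\dots,\theta_n;f)\le nb$. The $n/2$ terms belonging to one class are equal.

Next, consider the variables $\Pr[f\in E\mid\theta_c]-\Pr[f\in E]$, for the $n/2$ indices $c$ in one class. They are the projections of $\mathbf 1[f\in E]$ onto mutually orthogonal subspaces of mean-zero functions, and they have equal norms. By Bessel's inequality, their variances sum to at most $1/4$. The same argument applies after conditioning on one subpopulation of the other class. ∎

**Lemma 2.** *Let $U$ be finite-valued with $I(\theta;U)\le J$, and let $L>0$. There are a variable $R$ independent of $\theta$, a function $u(\theta,R)$, and lists $\mathcal L(R)$ of at most $e^L$ values, such that $(\theta,u(\theta,R))$ has the law of $(\theta,U)$ and*

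$$\Pr[u(\theta,R)\notin\mathcal L(R)]\le3(J+1)/L.$$

*Proof.* Li & El Gamal (2018, Theorem 1) give such $R$ and $u$ with $H(U|R)\le I+\log_2(I+1)+4$, where $H$ and $I=I(\theta;U)$ are in bits. In nats this is at most $3(J+1)$. List the values whose probability given $R$ is at least $e^{-L}$, and apply Markov's inequality to $-\ln\Pr[U|R]$. ∎

### A.2. A voting family

For $\tau\in(0,1/2]$, set

$$T=\lceil4\ln n/\tau^2\rceil,\qquad L=3(2b+1)/\tau,\qquad\alpha_0=9k^2/(\tau^3n).$$

**Lemma 3.** *Suppose that both classes come from one task, and that a learner of size $nb$ has accuracy at least $\frac{1+t}2$ against $2\Delta$. Then there is a map $\theta\mapsto(A_1,\dots,A_{2T})$, where each $A_l$ ranges over at most $e^L+1$ sets, such that with probability at least $t-5\tau$ both of the following hold.*

*(i) The test point $x$ lies in at least $(1+2\tau)T$ of the sets $A_l$.*

*(ii) $P(Z)\le\alpha_0$, where $Z$ is the set of points $w$ that, for some pair set $D$, lie in at least $(1+\tau)T$ of the sets $A_l+D$.*

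*Proof.* Given $\theta$, draw $f_1,\dots,f_T$ from $q_+(\cdot|\theta)$ and $f_{T+1},\dots,f_{2T}$ from $q_-(\cdot|\theta)$, all independently. Generate each draw by Lemma 2, with its own independent $R_l$. Put $A_l=A^+_{f_l}$ for $l\le T$ and $A_l=A^-_{f_l}$ for $l>T$. If $f_l$ is not on its list, put $A_l=\emptyset$ instead. By Lemmas 1 and 2, this happens with probability at most $\tau$.

Let $V=T^{-1}\#\{l:x\in A_l\}-1$. Then $V\le1$ and $\mathbb EV\ge a_++a_--1-2\tau\ge t-2\tau$. Hence $\Pr[V\ge2\tau]\ge t-4\tau$. The event $V\ge 2\tau$ is (i).

Now fix a point $w$ and a pair set $D$. Let $E^\pm=\{f:w\in A_f^\pm+D\}$. By (1) with $\lambda=2$, these two events are disjoint. So the variable

$$g(\theta)=q_+(E^+|\theta)+q_-(E^-|\theta)$$

has mean at most 1. By Lemma 1, its variance is at most $2/n$. Chebyshev's inequality gives $\Pr[g\ge1+\tau/2]\le8/(\tau^2n)$.

Given $\theta$, the count $\#\{l:w\in A_l+D\}$ is at most a sum of $2T$ independent indicators with total mean $Tg(\theta)$. By Hoeffding's inequality, it exceeds that mean by $T\tau/2$ with probability at most $e^{-T\tau^2/4}\le1/n$.

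A union bound over $D$ gives $\Pr[w\in Z]\le9k^2/(\tau^2n)$ for every $w$. Integrating over $w\sim P$ and applying Markov's inequality, (ii) fails with probability at most $\tau$. Finally, fix values of $R_1,\dots,R_{2T}$ that do at least as well as the average. ∎

### A.3. Proof of part (b)

Take $\tau=\eta/5$. To each tuple in Lemma 3 that satisfies (ii), assign the set $S$ of points lying in at least $(1+2\tau)T$ of the $A_l$. To every other tuple assign $\emptyset$.

If $w\in S+D$, then $w$ lies in at least $(1+2\tau)T$ of the sets $A_l+D$. So $\Gamma(S)\subset Z$, and $S$ is $\alpha_0$-isolated. The test point lies in its assigned set with probability at least $t-\eta$. The number of tuples has logarithm at most $2T(L+1)\le C(b+1)(\ln n)/\eta^3$. ∎

### A.4. Proof of part (c)

The next lemma replaces $2T$ expensive indices by one expensive index and several cheap ones.

**Lemma 4.** *Let $D$ be a pair set, $\mathcal A$ a nonempty finite family of sets, and $\beta,\gamma,\delta\in(0,1)$. Suppose that for every $x\in W$ and every $Q$ with $P(Q)>\beta$, some $A\in\mathcal A$ satisfies*

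$$x\in A,\qquad P\big(Q\cap(A+3D)\big)\le(1-\gamma)P(Q). \tag{2}$$

*Put $h=\lceil\ln(1/\beta)/\gamma\rceil$, $\varepsilon=\beta\delta/(2h)$ and $M=\lceil\ln(2h/\delta)/\varepsilon\rceil$. Then $W$ can be covered, up to mass $\delta$, by at most $|\mathcal A|(M+1)^h$ sets $S$ with $P(S+D)\le\beta$.*

*Proof.* We grow a tree whose nodes are pairs $(X,Q)$ with $X\subset W$ and $X+D\subset Q$. The root is $(W,\mathbb R^d)$. A node with $P(X)=0$ is discarded. A node with $P(Q)\le\beta$ outputs $X$ and is a leaf.

At any other node, assign to each $x\in X$ the first set $A(x)$ that satisfies (2). Let $\pi$ be the law of $A(x)$ when $x\sim P(\cdot|X)$. Call $x\in X$ *light* if $\pi\{A:x\in A+2D\}\le\varepsilon$, and *heavy* otherwise.

*Light points.* Let $S_A$ be the set of light points assigned to $A$. We claim that for every $w$,

$$\pi\{A:w\in S_A+D\}\le\varepsilon.$$

If the set on the left is nonempty, then $w\in x_0+D$ for some light $x_0$. Every $A$ in that set has $w\in A+D$, and hence $x_0\in A+2D$. The claim follows because $x_0$ is light.

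Integrating over $w$ gives $\sum_A\pi(A)P(S_A+D)\le\varepsilon$. The node outputs every $S_A$ with $P(S_A+D)\le\beta$. Since $P(S_A)\le\pi(A)P(X)$, the remaining light points have mass at most $(\varepsilon/\beta)P(X)$.

*Heavy points.* Draw $M$ sets independently from $\pi$. A heavy point misses $A+2D$ for all of them with probability at most $e^{-\varepsilon M}$. Fix a draw that misses heavy mass at most $e^{-\varepsilon M}P(X)$. Partition the other heavy points into parts $X_A\subset A+2D$, one for each drawn set $A$. The children of the node are the pairs $(X_A,\,Q\cap(A+3D))$. They satisfy the required inclusion.

By (2), $P(Q)$ shrinks by a factor $1-\gamma$ at each level, so the depth is at most $h$. The sets $X$ at one level are disjoint. Each level therefore loses mass at most $\varepsilon/\beta+e^{-\varepsilon M}\le\delta/h$. There are at most $(M+1)^h$ nodes, and each outputs at most $|\mathcal A|$ sets. ∎

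To prove (c), take $\tau=\eta/6$ and apply Lemma 3 to the threat model $3\Delta$. Since $\theta=x$, conditions (i) and (ii) hold on a set $W$ with $P(W)\ge t-5\tau$. Let $\mathcal A$ consist of all possible values of the $A_l$, so that $|\mathcal A|\le2T(e^L+1)$. Put $\beta=4\alpha_0/\tau$. We may assume $\beta<1$, since otherwise the claim is trivial.

Fix $x\in W$, a pair set $D$ of $\Delta$, and $Q$ with $P(Q)>\beta$. Then $P(Z|Q)\le\tau/4$, so

$$\sum_{l=1}^{2T}P(A_l+3D\mid Q)\le(1+\tau)T+2T\cdot\tfrac\tau4=\big(1+\tfrac32\tau\big)T.$$

At least $(1+2\tau)T$ of the sets $A_l$ contain $x$. One of these therefore has

$$P(A_l+3D\mid Q)\le\frac{1+3\tau/2}{1+2\tau}\le1-\frac\tau4.$$

Thus Lemma 4 applies with $\gamma=\tau/4$ and $\delta=\tau/k^2$.

Apply it to each pair set, and form all intersections of one set from each resulting cover. These intersections cover mass at least $t-6\tau=t-\eta$. Each is $k^2\beta$-isolated, and $k^2\beta=36k^4/(\tau^4n)$. Since $\beta\ge1/n$, we have $h\le 1+4\ln n/\tau$ and $\ln(M+1)\le C\ln(nk/\eta)$. The number of intersections has logarithm at most

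$$k^2\big(\ln|\mathcal A|+h\ln(M+1)\big)\le\frac{Ck^2}\eta\Big(b+\ln^2\frac{nk}\eta\Big).\qquad∎$$

## B. Modularity (Theorem 2)

We use Appendix A.1 with $\lambda=5$. Put $\tau=\eta/9$ and $T=\lceil\ln n/(2\tau^2)\rceil$.

### B.1. Modules

A positive subpopulation $\theta$ draws a tuple $U$ of $T$ independent models from $q_+(\cdot|\theta)$. A negative subpopulation $\theta'$ draws $U'$ from $q_-(\cdot|\theta')$ in the same way. Write $\hat q_U(E)$ for the fraction of models in $U$ that lie in $E$. Take a shared threshold $\omega$, uniform on $[0,1]$, and define

$$S_U=\{w:\hat q_U\{f:w\in A_f^+\}\ge\omega+3\tau\},$$
$$S'_{U'}=\{w:\hat q_{U'}\{f:w\in A_f^-\}\ge1-\omega+3\tau\}.$$

Averaging over $\omega$, a positive test point lies in $S_U$ with probability at least $a_+-3\tau$. A negative one lies in $S'_{U'}$ with probability at least $a_--3\tau$.

### B.2. Pairwise tests

Fix a pair set $D$, and let $E_s^\pm(w)=\{f:w\in A_f^\pm+sD\}$. Given $(\theta,U,\theta',U')$, call $w$ *positive-typical* if

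$$\hat q_{U'}(E_1^-(w))\le q_-(E_1^-(w)|\theta')+\tau, \tag{3}$$
$$q(E_2^+(w)|\theta,\theta')\ge q_+(E_2^+(w)|\theta)-\tau. \tag{4}$$

Define *negative-typical* by exchanging the two classes.

**Claim.** *If $w\in S_U$ is positive-typical and $w'\in S'_{U'}$ is negative-typical, then $w-w'\notin D$.*

*Proof.* Suppose that $w-w'\in D$. Then $w\in A_f^+$ implies $f\in E_1^+(w')$, so $\hat q_U(E_1^+(w'))\ge\omega+3\tau$. The mirror image of (3) gives $q_+(E_1^+(w')|\theta)\ge\omega+2\tau$. Since $E_1^+(w')\subset E_2^+(w)$, inequality (4) gives

$$q(E_2^+(w)|\theta,\theta')\ge\omega+\tau.$$

By symmetry, $q(E_2^-(w')|\theta,\theta')\ge1-\omega+\tau$. Some $f$ therefore lies in both events. For this $f$, the set $A_f^+-A_f^-$ meets $2D+D+2D=5D$, contradicting (1). ∎

Let $G^D_{U,U'}$ be the set of $w\in S_U$ that are positive-typical with probability greater than $1/2$ given $(U,U')$. This probability is over the posterior of $(\theta,\theta')$, with $w$ held fixed. Define $H^D_{U,U'}\subset S'_{U'}$ likewise for the negative class. Two events of probability greater than $1/2$ intersect, so the Claim gives

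$$(G^D_{U,U'}-H^D_{U,U'})\cap D=\emptyset. \tag{5}$$

We next show that few test points are lost. Draw $\tilde x$ from the law of a positive test point given $U$, conditionally independently of everything else. Then $(\tilde x,\theta)$ is independent of $(\theta',U')$. By Hoeffding's inequality, (3) fails at $\tilde x$ with probability at most $e^{-2\tau^2T}\le1/n$. By Lemma 1 and Chebyshev's inequality, (4) fails with probability at most $1/(2\tau^2n)$. These two bounds sum to at most $1/(\tau^2n)$.

A true positive test point $x$ has the same joint law with $(U,U')$ as $\tilde x$. Markov's inequality therefore gives

$$\Pr\big[x\in S_U\setminus G^D_{U,U'}\big]\le2/(\tau^2n). \tag{6}$$

The same bound holds for the negative class.

### B.3. The pipeline

By Lemma 1 and conditional independence, $I(\theta;U)\le2Tb$, and likewise for $U'$. Generate each of the $n'$ tuples $U_c$ by Lemma 2, with its own independent $R_c$ and with $L=9(2Tb+1)/\eta$. Module $c$ stores $U_c$ if it is on its list, and is *absent* otherwise. It is absent with probability at most $\eta/3$.

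On input $z$, predict $+1$ exactly when there are a present positive module $c$ and a type $i$ such that

$$z\in G^{K_i+K_j}_{U_c,U_{c'}}+K_i\quad\text{for all present negative modules }c'\text{ and all types }j.$$

Consider a positive test point whose module is present and which lies in all of its sets $G$. Under an attack of type $i$, it satisfies this condition with its own $c$ and that $i$.

Now consider a negative test point whose module $c'$ is present and which lies in all of its sets $H$. Under an attack of type $j$, it violates the condition at $(c',j)$ for every $(c,i)$, by (5).

A union bound with (6) shows that the accuracy is at least

$$a-3\tau-\frac\eta3-\frac{n'}2\cdot k^2\cdot\frac2{\tau^2n}\ \ge\ a-\eta.$$

Fix $\omega$ and the $R_c$ by averaging. Each module then takes at most $e^L+1$ values, and $L+1\le C(b+1)(\ln n)/\eta^3$. ∎

## C. Necessity of the losses (Theorem 3)

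Choose $\zeta\in(0,2/3]$ with $2(2-\zeta)/\lambda\ge2+\zeta$, which is possible because $\lambda<2$. Let $P_0$ give mass $p$ to each of $\pm2$, and mass $\frac12-p$ to each of $\pm\zeta$. Put $d=\lceil5p^{-n}\rceil$, $P=P_0^{\otimes d}$ and $K=(2-\zeta)B_\infty$.

With probability at least $1-e^{-5}>0.99$, some coordinate $l$ equals $2y_c$ on every example $c$. The classifier $\operatorname{sign}(z_l)$ is then robust against $K$ on all examples. The class of these classifiers has size $\ln d\le n\ln(1/p)+2$.

**Tensorization.** Call two values *adjacent* if they conflict in one dimension. Suppose that every law $\mu$ on the four values can be coupled, along adjacent pairs, to a law $\mu'$ with

$$\mathrm{KL}(\mu'\|P_0)\le\kappa\,\mathrm{KL}(\mu\|P_0).$$

Given $S$ with $P(S)>0$, draw $X\sim P(\cdot|S)$. Generate $X'_l$ from $X_l$ by the coupling for the conditional law of $X_l$ given $X_{<l}$. Then $X'\in\Gamma(S)$. The chain rule and convexity of relative entropy give

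$$\ln\frac1{P(\Gamma(S))}\le\mathrm{KL}(X'\|P)\le\kappa\,\mathrm{KL}(X\|P)=\kappa\ln\frac1{P(S)}.$$

So every $\alpha$-isolated set has mass at most $\alpha^{1/\kappa}$, and $\Psi\ge\kappa^{-1}\ln(1/\alpha)+\ln t$.

It remains to bound $\kappa$. We use two facts. First, $\mathrm{KL}(\mu\|P_0)\ge m\ln(1/p)-\ln2$, where $m=\max\{\mu(2),\mu(-2)\}$. Second, the uniform law $\nu$ on $\{\pm\zeta\}$ has $\mathrm{KL}(\nu\|P_0)=-\ln(1-2p)\le3p$.

**The type $K/\lambda$.** All pairs other than $\{2,-2\}$ are adjacent. If $m\le1-p$, Hall's condition allows $\mu'=P_0$. Otherwise $\mathrm{KL}(\mu\|P_0)\ge1$, and we take $\mu'=\nu$. So $\kappa=3p$ works.

**The type $K/2$.** Equal values are adjacent, as are consecutive values in the sequence $-2,-\zeta,\zeta,2$. There are three cases.

- If $m>1/2$, then $\mathrm{KL}(\mu\|P_0)\ge\frac14\ln(1/p)$. Move each value to $\zeta$ times its sign. The resulting law has relative entropy at most $-\ln(\frac12-p)\le1$.
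- If $m\le1/2$ and each sign has $\mu$-mass at least $p$, Hall's condition allows $\mu'=P_0$.
- If $m\le1/2$ and one sign has $\mu$-mass less than $p$, comparing signs gives $\mathrm{KL}(\mu\|P_0)\ge1/3$. Since $m\le1/2$, we can take $\mu'=\nu$.

Because $9p\le4/\ln(1/p)$, the value $\kappa=4/\ln(1/p)$ works in all three cases. ∎

## D. Cheap specialists, expensive union (Theorem 4)

**Part (a).** We grow a tree of boxes $X$, starting from $\mathbb R^d$. If $P(\Gamma(X))\le\alpha$, then $X$ is a leaf. Otherwise, let $m$ be a coordinatewise median of $P(\cdot|\Gamma(X))$. The box $X$ gets the $2d$ children

$$X\cap\{x_l>m_l+2\epsilon\},\qquad X\cap\{x_l<m_l-2\epsilon\}\qquad(1\le l\le d),$$

and one terminal leaf $m+2\epsilon B_\infty$. Together these cover $X$.

For each of the $2d$ children, $\Gamma$ lies inside $\Gamma(X)$ and strictly on one side of a median. Its mass is therefore at most half that of $\Gamma(X)$. So the depth is at most $h=\lceil\log_2(1/\alpha)\rceil$, and there are at most $(2d+1)^h$ leaves.

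If $x$ lies in a terminal leaf $S$, then $\Gamma(S)=m+4\epsilon B_\infty\subset x+6\epsilon B_\infty$. Hence every $x$ with $P(x+6\epsilon B_\infty)\le\alpha$ lies in an $\alpha$-isolated leaf.

**Part (b).** Write $B_2$ for the Euclidean unit ball. By Kashin (1977), there are a universal $c_0>0$ and an orthogonal $O$ such that

$$\|w\|_1+\|O^\top w\|_1\ge c_0\sqrt d\,\|w\|_2\quad\text{for all }w.$$

Comparing support functions, $B_\infty+OB_\infty\supset c_0\sqrt d\,B_2$. Put $\alpha=1/(25n)$. For large $C$, the assumptions make $d$ large and give $\alpha\ge2^{-d}$.

*One type.* Every translate of $0.6B_\infty$ has Gaussian mass at most $(1.2/\sqrt{2\pi})^d\le2^{-d}$. So part (a) holds with $t=1$, and Theorem 1(a) gives the claim for $K_1$. Rotation invariance gives it for $K_2$.

*Upper bound for the union.* The ball $2\sqrt d\,B_2$ has mass at least $1-e^{-d/2}\ge 0.98$. It is covered by at most $41^d$ balls of radius $\sqrt d/10$. For each of these balls, $\Gamma$ lies in a ball of radius $0.3\sqrt d$. By a volume bound, that ball has Gaussian mass at most $(0.3\sqrt e)^d\le2^{-d}$. Theorem 1(a) gives accuracy at least $0.98$ with size at most $\frac n2d\ln41$.

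*Lower bound for the union.* For the threat model $\Delta/6$, we have $\Gamma(S)\supset S+\rho B_2$ with $\rho=c_0\sqrt d/60$. By Gaussian isoperimetry, $P(S+\rho B_2)\le1/2$ implies $P(S)\le e^{-\rho^2/2}$. Hence

$$\Psi(0.01,\tfrac12,\Delta/6)\ge\rho^2/2+\ln0.01.$$

Apply Theorem 1(c) with $t=0.02$ and $\eta=0.01$. Its isolation level is at most $1/2$ once $n$ exceeds a universal constant. We obtain $b\ge\Omega(d)-O(\ln^2n)$, which is $\Omega(d)$ when $\ln n\le\sqrt d/C$ and $C$ is large. ∎
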